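\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ms}{\mathscr}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\varphi}
\newcommand{\ii}{\mathrm i}
\newcommand{\ch}{\mathbf e}

\title{Equilibrium under exogenous information:\\ A classification for one-shot games between two agents\\ and a Brownian game without equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

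\begin{document}
\maketitle

\begin{abstract}
The information structures under which every one-shot game between two agents has a Bayesian equilibrium are classified. Signals are standard Borel and have a common prior, action spaces are compact metric, and payoffs are bounded, measurable in the signals and continuous in the actions. All such games have an equilibrium iff, given the information the agents share, one agent's conditional expectations of the other's $[-1,1]$-valued random variables form a relatively compact subset of $L^2$. The same condition characterises existence for two actions per agent, provided each agent also receives an independent, payoff-relevant uniform signal. For Gaussian signals, it says that the correlation operator is compact off the shared subspace. In particular, there is a $2\times2$ game with bounded payoffs in which each agent observes one of two correlated Brownian motions and which has no equilibrium, pure or randomised.
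\end{abstract}

\tableofcontents

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

In a stochastic extensive form, as introduced by Rapsch in \cite{Rapsch2024} (see also \cite{Rapsch2025}), one draw selects a scenario, and each agent learns about it through her own $\sigma$-algebras. The purpose of the construction is to admit exogenous information of any kind, with Brownian motion as the leading example. Rapsch classifies the forms in which strategies induce unique outcomes, and he defines equilibrium in them. His classification proceeds scenario by scenario and therefore puts no restriction on exogenous information. This raises the corresponding question about equilibrium: which kinds of exogenous information guarantee that one exists? The present paper answers it for two agents who share a prior and move once.

Two sufficient conditions are well known. Milgrom and Weber \cite{MW1985} and Balder \cite{Balder1988} obtain existence if the joint law of the signals is absolutely continuous with respect to the product of its marginals. Versions of this hypothesis continue to underlie existence theorems for dynamic games (see \cite{MR2020,GMP2026}), and the discontinuities arising without it are studied in \cite{Stinchcombe2011}. Hellman and Levy \cite{HL2017} obtain existence if all posteriors have countable support and the common knowledge relation is smooth. In the other direction, there are games without equilibrium on type spaces taken from ergodic theory, due to Simon \cite{Simon2003}, Hellman \cite{Hellman2014}, and Simon and Tomkowicz \cite{ST2018}. The closest precedent for a converse is again in \cite{HL2017}: for each non-smooth countable common knowledge relation, some compatible type space carries a game without equilibrium.

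Two correlated Brownian motions are covered by none of these results. Their joint law is singular with respect to the product of the marginals, all posteriors are atomless, and the agents share no non-trivial event. To the best of our knowledge, it was not known whether equilibria must exist in this model.

We call a prior \emph{compact} if one agent's conditional expectations of the other's $[-1,1]$-valued random variables form a relatively compact subset of $L^2$. Theorem~\ref{thm:main} states that all games with compact metric action spaces and bounded payoffs, continuous in the actions, have an equilibrium iff the prior is compact conditionally on the information the agents share. The signal spaces need only be standard Borel. Whenever the condition fails, the given prior carries a game without equilibrium with actions in $[0,1]$. Two actions per agent suffice if independent, payoff-relevant uniform signals are added. For Brownian motions with constant correlation $\rho$, $0<|\rho|<1$, two actions suffice without adding anything (Theorem~\ref{thm:BM}).

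Sufficiency follows by the argument of \cite{MW1985,Balder1988} and a measurable selection over the shared information, as in \cite{HL2017}. The main work lies in the necessity. Starting from an arbitrary prior that violates the condition, we build an infinite regress of conditional expectations that has no solution. There are two cases, distinguished as in the theory of strong ergodicity (see \cite{JS1987}). If iterated expectations converge uniformly, the regress pushes a fixed amount of variance to ever finer scales, in the spirit of Kakutani's map without fixed point \cite{Kakutani1943}. Otherwise, it reproduces Tsirelson's equation on the circle \cite{Tsirelson1975,Yor1992}. The regress is then turned into a game, either by quadratic scoring, as in higher-order expectations games (see \cite{DFM2006}), or by threshold strategies, as in \cite{Harsanyi1973}.

Three remarks on the scope are in order. First, the results concern exact equilibria in measurable, countably additive strategies. Second, payoffs may depend on both signals, and need not be continuous in them. Third, the main text contains the statements and constructions, and the proofs are collected in the appendix.

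\section*{Notation}
\begin{itemize}
\item[--] $\N=\{1,2,\dots\}$; the agents are $i\in\{1,2\}$, and $j=3-i$ denotes the opponent of $i$;
\item[--] $\mu(f)=\int f\,d\mu$; $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2$, and weak convergence of functions refers to $L^2$;
\item[--] $[t]_M=\max(-M,\min(t,M))$ and $\ch(t)=e^{2\pi\ii t}$;
\item[--] $F_1\cdots F_n$ is the composition of the maps $F_1,\dots,F_n$.
\end{itemize}

\section{Games on a pair of signals}\label{sec:games}

\subsection{Preliminaries: One-shot stochastic extensive forms}

Let $Z_1,Z_2$ be standard Borel spaces. A \emph{prior} is a probability measure $\P$ on $Z_1\times Z_2$. Agent $i$ observes the coordinate $z_i$, whose law is $\mu_i$. We abbreviate $\mu=\mu_1$.

\begin{definition}\label{def:game}
A \emph{game on $\P$} consists of non-empty compact metric spaces $A_1,A_2$ and bounded functions $u_1,u_2\colon Z_1\times Z_2\times A_1\times A_2\to\R$ that are Borel in $(z_1,z_2)$ and continuous in $(a_1,a_2)$. A \emph{strategy} for $i$ is a Markov kernel from $Z_i$ to $A_i$. An \emph{equilibrium} is a pair of strategies such that no agent $i$ can increase the expectation of $u_i$ by changing her own strategy.
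\end{definition}

In the language of \cite{Rapsch2024}, this is an action path stochastic extensive form with a single instant of time. The scenario space is $Z_1\times Z_2\times[0,1]^2$, and agent $i$'s exogenous information is generated by $z_i$ and the $i$-th coordinate of $[0,1]^2$, an independent uniform randomisation device. The form is well-posed by \cite[Subsection~3.7]{Rapsch2024}. Equilibrium is defined in \cite[Subsection~3.4]{Rapsch2024} by almost sure conditional optimality. Under the common prior this agrees with Definition~\ref{def:game}, because an agent can restrict a deviation to the event on which it is conditionally profitable.

If $Q$ is a probability measure on $\R^2$, then $\P\otimes Q$ denotes the prior under which agent $i$ observes $(z_i,r_i)$, where $(r_1,r_2)$ has law $Q$ and is independent of $(z_1,z_2)$. In contrast to the randomisation devices, the signals $r_i$ may enter the payoffs.

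\subsection{Definition: Compact priors}

Fix regular conditional distributions $\kappa_i(z_i,dz_j)$ of $z_j$ given $z_i$, and let
\[ E_if(z_i)=\int f(z_j)\,\kappa_i(z_i,dz_j),\qquad S=E_1E_2 .\]
The operators $E_1$ and $E_2$ are adjoint to each other. Hence $S$ is a self-adjoint Markov operator on $L^2(\mu)$ with spectrum in $[0,1]$.

A \emph{shared signal} is a random variable $c$, with values in a standard Borel space, such that $c=c_1(z_1)=c_2(z_2)$ almost surely for Borel maps $c_1,c_2$. We write $\P_c$ for the regular conditional law of $(z_1,z_2)$ given $c$. The shared signal is \emph{maximal} iff it generates, up to null sets, all events that are almost surely determined by each of the two signals. By separability of $L^1(\P)$ a maximal shared signal exists, and any two of them yield almost surely the same random measure $\P_c$.

\begin{definition}
A prior $\P$ is called
\begin{enumerate}
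\item \emph{compact} iff $\{E_2f\mid \|f\|_\infty\le1\}$ is relatively compact in $L^2(\mu_2)$;
\item \emph{conditionally compact} iff $\P_c$ is almost surely compact, for a maximal shared signal $c$;
\item \emph{ergodic} iff $\|S^kf-\mu(f)\|\to0$ as $k\to\infty$ for every $f\in L^2(\mu)$;
\item \emph{uniformly ergodic} iff this convergence is uniform over $\|f\|_\infty\le1$.
\end{enumerate}
\end{definition}

Ergodicity is the convergence of iterated expectations to the prior expectation, known for finite spaces from \cite{Samet1998}. Under an ergodic prior every shared signal is almost surely constant, so that compactness and conditional compactness coincide. The next lemma shows, among other things, that compactness is symmetric in the agents.

\begin{lemma}\label{lem:basic}
Let $\P$ be a prior.
\begin{enumerate}
\item The following are equivalent: (a) $\P$ is compact; (b) $\|E_2f_n\|\to0$ for every uniformly bounded, weakly null sequence $(f_n)$; (c) $\E[f_n(z_1)g_n(z_2)]\to\E[f(z_1)g(z_2)]$ for all uniformly bounded sequences with weak limits $f$ and $g$.
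\item Let $c$ be a maximal shared signal. For all values of $c$ in a Borel set of full measure, $\P_c$ is ergodic, has conditional distributions $\kappa_1,\kappa_2$, and is concentrated on $\{c_1=c_2=c\}$. The values in this set for which $\P_c$ is compact form a Borel set.
\end{enumerate}
\end{lemma}

\subsection{Classification}

We can now state the central result. Let $U$ be the uniform distribution on $[0,1]^2$.

\begin{thm}\label{thm:main}
For a prior $\P$ on a product of two standard Borel spaces, the following statements are equivalent.
\begin{enumerate}
\item $\P$ is conditionally compact.
\item Every game on $\P$ has an equilibrium.
\item Every game on $\P$ with $A_1=A_2=[0,1]$ has an equilibrium.
\item Every game on $\P\otimes U$ with $A_1=A_2=\{0,1\}$ has an equilibrium.
\end{enumerate}
\end{thm}

The necessity of the first statement is the subject of Section~\ref{sec:relays}. For its sufficiency, the shared signal need not be maximal.

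\begin{proposition}\label{prop:suff}
If $\P_c$ is almost surely compact for some shared signal $c$, then every game on $\P$ has an equilibrium.
\end{proposition}

\subsection{Simple examples}

\begin{example}
If $\P$ has a density with respect to $\mu_1\otimes\mu_2$, then it is compact: approximate the density in $L^1$ by finite sums of products, and apply criterion (c) of Lemma~\ref{lem:basic}. Thus Proposition~\ref{prop:suff} covers absolutely continuous information, conditional independence given a shared signal, and priors for which $\P_c$ is almost surely countably supported.
\end{example}

\begin{example}
Let $z_1$ be uniform on $[0,1]$. With probability $p$ let $z_2=z_1$, and otherwise let $z_2$ be an independent uniform variable. Then $E_2f=pf+(1-p)\mu(f)$. For $p=0$ and $p=1$, every game has an equilibrium. For $0<p<1$, the prior is ergodic and not compact, so some game has none.
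\end{example}

\section{Relays of conditional expectations}\label{sec:relays}

In this section, a failure of compactness is converted into a system of equations without solution, and the system into a game. Each equation says that a function of one agent's signal is her expectation of a prescribed function of the opponent's signal and of finitely many of the opponent's unknowns.

\subsection{Definition: Circuits and relays}

Fix a countable algebra $\ms A_i$ generating the Borel sets of $Z_i$. Let $\ms D$ be the countable set of $\ms A_1$-simple functions with rational values. It is dense in $L^2$ of every probability measure on $Z_1$.

\begin{definition}
A \emph{gate} on $Z_i\times\R^d$, $d\in\N$, is a finite sum
\[ \Gamma(z,t)=\sum_m 1_{B_m}(z)\,\psi_m(\ell_m\cdot t), \]
where $B_m\in\ms A_i$, $\ell_m\in\Q^d$, and $\psi_m\colon\R\to\R$ is bounded, continuous and piecewise linear, with finitely many pieces and rational data.

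\emph{Circuits} are the expressions formed as follows. The symbol $v$ is a circuit of agent $1$. If $N_1,\dots,N_d$ are circuits of agent $i$ and $\Gamma$ is a gate on $Z_i\times\R^d$, then $E_j\Gamma(z_i,N_1,\dots,N_d)$ is a circuit of agent $j$. Circuits other than $v$ are called \emph{proper}.

A \emph{relay} is a sequence $(N_n)_{n\in\N}$ of proper circuits of agent $1$. A \emph{solution} of the relay is a sequence $(v_n)$ in $L^2(\mu)$ with $v_n=N_n(v_{n+1})$ for all $n$.
\end{definition}

There are countably many circuits. A circuit of agent $i$ defines a Lipschitz map $L^2(\mu)\to L^2(\mu_i)$, whose values are uniformly bounded if the circuit is proper. In the constructions it is convenient to work with limits of circuits. Let $\mathbb B_R=\{v\in L^\infty(\mu)\mid\|v\|_\infty\le R\}$.

\begin{definition}\label{def:escape}
A map $F\colon L^\infty(\mu)\to L^\infty(\mu_i)$ is \emph{attainable for $i$} iff, on every $\mathbb B_R$, it is bounded in the supremum norm and is a uniform limit, in the $L^2$ norm, of circuits of agent $i$.

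A sequence of maps $F_n\colon L^\infty(\mu)\to L^\infty(\mu)$ is \emph{escaping} iff
\[ \exists\delta>0\ \ \forall\p\in\ms D\ \ \exists n\in\N\ \ \forall v\in L^\infty(\mu)\colon\qquad\|F_1\cdots F_n(v)-\p\|\ge\delta . \]
\end{definition}

An escaping relay has no solution, because $v_1$ would have distance at least $\delta$ from the dense set $\ms D$. Note also that attainable maps are uniformly continuous on each $\mathbb B_R$ for the $L^2$ norms.

\begin{lemma}\label{lem:closure}
Let $F_1,\dots,F_d$ be attainable for $i$, let $h\colon Z_i\to\R^{d'}$ be bounded and Borel, and let $\Phi\colon\R^{d'+d}\to\R$ be continuous. Then $E_j\Phi(h,F_1,\dots,F_d)$ is attainable for $j$, with proper approximating circuits. If $i=2$ and $|\Phi|\le R$, these can be chosen to map all of $L^2(\mu)$ into $\mathbb B_{R+1}$.
\end{lemma}

\begin{lemma}\label{lem:relay}
Let $(F_n)$ be an escaping sequence with $F_n=E_1G_n$, where each $G_n$ is attainable for agent $2$ and satisfies $\sup_v\|G_n(v)\|_\infty<\infty$. Then there is an escaping relay.
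\end{lemma}

\subsection{Uniformly ergodic priors}

Let $\P$ be non-compact. By Lemma~\ref{lem:basic}, there is a weakly null sequence $(f_m)$ with $|f_m|\le1$ and $\inf_m\|E_2f_m\|>0$. The functions $s_m=Sf_m$ are weakly null and bounded by $1$, and $\|s_m\|\ge\langle f_m,Sf_m\rangle=\|E_2f_m\|^2$. Passing to a subsequence, we may assume that $s_m^2\to\sigma^2$ weakly, for a Borel function $\sigma\colon Z_1\to[0,1]$ with $\|\sigma\|>0$.

Consider the following countably many functionals of $v\in L^\infty(\mu)$:
\begin{equation}\label{eq:tests}
\big|\mu\big(\p\,(e^{\ii tv}-e^{-t^2\sigma^2/2})\big)\big|,\qquad \big|\|v\|-\|\sigma\|\big|,\qquad \big(\|(1-S)^kv\|-1/k\big)^+,
\end{equation}
where $\p\in\ms D$, $t\in\Q$, $k\in\N$. Enumerate them as $d_1,d_2,\dots$, and define the \emph{defect}
\[ D(v)=\sum_{l\in\N}2^{-l}\min(1,d_l(v)). \]
Each $d_l$ is Lipschitz for the $L^2$ norm, so $D$ is uniformly continuous. A small defect means two things. First, $v$ looks like fresh Gaussian noise with variance $\sigma^2$. Second, $v$ survives being sent to the opponent and back: it is nearly recovered by
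\[ \Pi_k=1-(1-S)^k, \]
a polynomial in $S$ without constant term.

\begin{lemma}\label{lem:defect}
Let $\P$ be non-compact.
\begin{enumerate}
\item If $D(v_m)\to0$, then $(v_m)$ is weakly null and $\|v_m\|\to\|\sigma\|$.
\item For every $\e>0$ there are $M,k\in\N$ and $\zeta>0$ such that $D(v)\le\zeta$ implies $\|\Pi_k[v]_M-v\|\le\e$.
\item For every $\zeta>0$ there are $w\in L^\infty(\mu)$ and $\eta>0$ such that $D(w)\le\zeta$, and $D(v\cos\theta+w\sin\theta)\le\zeta$ whenever $D(v)\le\eta$ and $\theta\in[0,\pi/2]$.
\item If $\P$ is uniformly ergodic, then $D$, viewed as a map into the constant functions, is attainable for agent $1$.
\end{enumerate}
\end{lemma}

The third part provides a path from any sufficiently good input to a fixed function $w$ along which the defect stays small. With suitable parameters, we put
\begin{equation}\label{eq:F1}
F_n(v)=\Pi_{k_n}\big[v\cos\theta_n(v)+w_n\sin\theta_n(v)\big]_{M_n},\qquad
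\theta_n(v)=\frac\pi2\min\Big(1,\Big(\frac{D(v)}{\eta_{n+1}}-1\Big)^+\Big).
\end{equation}
The output always has defect at most $\eta_n$, and an input of defect at most $\eta_{n+1}$ is passed on almost unchanged. The first term of a solution would thus be close to functions of arbitrarily small defect, which the first part of the lemma rules out.

\begin{proposition}\label{prop:case1}
Every uniformly ergodic, non-compact prior admits an escaping relay.
\end{proposition}

\subsection{Ergodic priors that are not uniformly ergodic}

Without uniform ergodicity, the agents cannot compute the defect in this way. Instead, they have non-trivial random variables that are almost shared. From these we obtain functions $\xi_n$ that are nearly uniform modulo one, and put
\begin{equation}\label{eq:F2}
F_n(v)=S^{k_n}h_n(\xi_n+v),
\end{equation}
where $h_n$ is a continuous approximation of the fractional part. A solution would nearly satisfy Tsirelson's equation $v_n=\xi_n+v_{n+1}$ modulo one. This forces $\ch(v_1)$ to be nearly orthogonal to every function of the signal, including itself.

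\begin{proposition}\label{prop:case2}
Every ergodic prior that is not uniformly ergodic admits an escaping relay.
\end{proposition}

\subsection{From relays to games}

By the last two propositions, almost every non-compact $\P_c$ admits an escaping relay. It remains to select one measurably in $c$ and to make its equations into best response conditions. Randomisation does not help the agents, since their best responses will be almost surely unique.

\begin{proposition}\label{prop:games}
Suppose that $\P$ is not conditionally compact.
\begin{enumerate}
\item There is a game on $\P$ with $A_1=A_2=[0,1]$ that has no equilibrium.
\item Let $Q$ have a Lebesgue density on $\R^2$ that is bounded away from zero on $[0,1]^2$. Then there is a game on $\P\otimes Q$ with $A_1=A_2=\{0,1\}$ that has no equilibrium.
\end{enumerate}
\end{proposition}

In the second game, the signal $r_i$ tells agent $i$ which equation she is responsible for, and with which threshold she has to compare its right-hand side.

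\section{Gaussian and Brownian information}\label{sec:gauss}

\subsection{Gaussian signals}

Let $H_1,H_2$ be closed subspaces of a separable Hilbert space of centred, jointly Gaussian random variables. Agent $i$ observes the values of an orthonormal basis of $H_i$. Let $H_0=H_1\cap H_2$. The \emph{correlation operator} $K\colon H_1\ominus H_0\to H_2\ominus H_0$ is the restriction of the orthogonal projection onto $H_2$.

\begin{corollary}\label{cor:gauss}
Every game on this prior has an equilibrium iff $K$ is a compact operator.
\end{corollary}

By the Feldman--H\'ajek theorem, the absolute continuity hypothesis of \cite{MW1985,Balder1988} holds iff $H_0=\{0\}$ and $K$ is Hilbert--Schmidt. That hypothesis is therefore unnecessary even in the absence of shared information. For instance, independent standard normal pairs with correlations $(n+1)^{-1/2}$, $n\in\N$, yield a singular prior on which every game has an equilibrium.

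\subsection{Correlated Brownian motions}

Let $B^1,B^2$ be jointly Gaussian standard Brownian motions on $[0,1]$ with $\E[B^1_sB^2_t]=\int_0^{s\wedge t}\rho(r)\,dr$, for a Borel function $\rho\colon[0,1]\to[-1,1]$. Agent $i$ observes the path of $B^i$ and then acts.

\begin{thm}\label{thm:BM}
In this model, the following statements hold.
\begin{enumerate}
\item Every game in the sense of Definition~\ref{def:game} has an equilibrium iff $\rho(t)\in\{-1,0,1\}$ for almost every $t$.
\item If $\rho$ is constant and $0<|\rho|<1$, there is a game without equilibrium in which each agent has two actions and the payoffs are bounded Borel functions of the actions and of $(B^1,B^2)$.
\end{enumerate}
\end{thm}

\section*{Conclusion}
\addcontentsline{toc}{section}{Conclusion}

Well-posedness of a stochastic extensive form is a property of its decision forest. Existence of equilibrium imposes a separate condition on exogenous information, and for two agents moving once under a common prior this condition is conditional compactness. Imperfectly correlated Brownian motions violate it. Any existence theorem for stochastic extensive forms with such information must therefore restrict the payoffs, enlarge the agents' means of correlation, or weaken the equilibrium concept.

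Three questions remain open. We do not know whether conditional compactness is necessary for finite action sets when no signals are added, nor whether it is necessary when each payoff depends only on the agent's own signal and the actions. Finally, the classification for three or more agents, or for several stages, is not addressed here.

\appendix
\section{Proofs}

We use the Jankov--von Neumann selection theorem in the following form (see \cite[Proposition~7.49 and Lemma~7.27]{BS1978}). If a Borel subset of a product of two standard Borel spaces has non-empty sections over almost every point of the first factor, for a given finite measure, then some Borel map selects a point of almost every section.

\subsection{Section~\ref{sec:games}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(Ad 1): If $(f_n)$ is weakly null, so is $(E_2f_n)$, and a weakly null sequence in a relatively compact set converges in norm. Hence (a) implies (b). The converse holds because $\{|f|\le1\}$ is weakly sequentially compact. Given (b), we have $E_2f_n\to E_2f$ in norm, so that $\langle E_2f_n,g_n\rangle\to\langle E_2f,g\rangle$, which is (c). Given (c), take $g_n=E_2f_n$ to obtain (b).

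(Ad 2): The statement about $c_1,c_2$ is a property of regular conditional laws. For $B_i\in\ms A_i$, $B_j\in\ms A_j$ and bounded Borel $\psi$,
\[ \E\big[\psi(c)\,1_{B_i}(z_i)\,\big(1_{B_j}(z_j)-\kappa_i(z_i,B_j)\big)\big]=0, \]
because $c$ is almost surely a function of $z_i$. As the algebras are countable, $\kappa_i$ is a conditional distribution under almost every $\P_c$.

By the spectral theorem, $S^k$ converges strongly to the projection onto the fixed space of $S$. Now $Sf=f$ holds iff $\|E_2f\|=\|f\|$, that is, iff $f(z_1)$ is almost surely a function of $z_2$. By maximality of $c$, this gives $S^kf\to\E[f\mid c]$. For $f\in\ms D$, the $L^2(\P_c)$ norm of $S^kf-\P_c(f)$ is non-increasing in $k$, and the expectation of its square tends to zero. Hence it tends to zero for almost every $c$. Since $\ms D$ is countable and dense, almost every $\P_c$ is ergodic.

Finally, $\P_c$ is compact iff the countable set $\{E_2f\mid f\in\ms D,\ |f|\le1\}$ is totally bounded in $L^2(\P_c)$. This is a Borel condition on $c$.
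\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
(Ad compact $\P$): Identify strategies that agree almost everywhere. Give the strategies $\pi_i$ of agent $i$ the coarsest topology making $\pi_i\mapsto\int\alpha(a)\,\pi_i(\cdot,da)\in L^2(\mu_i)$ weakly continuous for every $\alpha\in C(A_i)$. They then form a compact, metrisable, convex subset of a locally convex space (see \cite{Balder1988}).

Consider a payoff $\p_1(z_1)\p_2(z_2)\alpha_1(a_1)\alpha_2(a_2)$ with bounded Borel $\p_i$ and continuous $\alpha_i$. Its expectation is $\E[g_1(z_1)g_2(z_2)]$, where $g_i=\p_i\int\alpha_i\,d\pi_i$. By Lemma~\ref{lem:basic}, it is jointly continuous in $(\pi_1,\pi_2)$. Linear combinations of such payoffs are dense in $L^1(\P;C(A_1\times A_2))$, and convergence in this space implies uniform convergence of expected payoffs. So the expected payoffs of any game are jointly continuous. They are affine in each strategy, and Glicksberg's fixed point theorem \cite{Glicksberg1952} yields an equilibrium.

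(Ad the general case): By \cite[Proposition~7.27]{BS1978}, there is a kernel $\pi_i(m,z_i,da_i)$, jointly Borel in $(m,z_i)$, that disintegrates every probability measure $m$ on $Z_i\times A_i$. Consider the set of triples $(c,m_1,m_2)$ such that $\pi_1(m_1,\cdot)$ and $\pi_2(m_2,\cdot)$ form an equilibrium under $\P_c$. By continuity of payoffs in the actions, it suffices to test deviations to $\ms A_i$-simple maps with values in a countable dense subset of $A_i$. Hence the set is Borel. By the first part, almost all of its sections over $c$ are non-empty. Let $c\mapsto(m_1(c),m_2(c))$ be a Borel selection. The strategies $z_i\mapsto\pi_i(m_i(c_i(z_i)),z_i,\cdot)$ form an equilibrium under almost every $\P_c$, and therefore under $\P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement 1 implies 2 by Proposition~\ref{prop:suff}, and 2 implies 3. If $\P_c$ is compact, then so is $\P_c\otimes U$, because agent $2$'s expectation of $f(z_1,r_1)$ is $E_2\int_0^1f(\cdot,r)\,dr$. So 1 implies 4, again by Proposition~\ref{prop:suff}. Each of 3 and 4 implies 1 by Proposition~\ref{prop:games}, which is proved below.
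\end{proof}

\subsection{Section~\ref{sec:relays}}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Fix a ball of inputs. On it, $(h,F_1,\dots,F_d)$ takes values in a compact box. Composing $\Phi$ with the projection onto this box, we may assume that $\Phi$ is bounded and uniformly continuous, and any bound $|\Phi|\le R$ is preserved. Composition with $\Phi$ is then uniformly continuous for the $L^2$ norms. Thus, at the price of an arbitrarily small error, we may replace each $F_l$ by a circuit $N_l$, and $h$ by an $\ms A_i$-simple function.

On the ball, $(N_1,\dots,N_d)$ takes values in a compact box $V$. If $i=2$, all $N_l$ are proper, and we choose $V$ to contain their values for all inputs in $L^2(\mu)$. For each of the finitely many values of $h$, the Stone--Weierstrass theorem shows that $\Phi(h,\cdot)$ is a uniform limit on $V$ of linear combinations of the functions $t\mapsto e^{\ell\cdot t}$, $\ell\in\Q^d$ (compare \cite{HSW1989}). Each term of such a combination is a uniform limit on $V$ of functions $\psi(\ell\cdot t)$ of the kind allowed in gates. So there are gates $\Gamma$ arbitrarily close to $\Phi(h,\cdot)$, uniformly on $Z_i\times V$. The circuits $E_j\Gamma(z_i,N_1,\dots,N_d)$ have the required properties.
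\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relay}]
Let $\delta$ be as in Definition~\ref{def:escape}, and let $R_n$ bound the values of $G_n$. Write $\mathbb B^n=\mathbb B_{R_n+1}$. The map $F_1\cdots F_{n-1}$ is uniformly continuous on $\mathbb B^n$. Applying Lemma~\ref{lem:closure} to $F_n=E_1[G_n]_{R_n}$, we find a proper circuit $N_n$ that maps $L^2(\mu)$ into $\mathbb B^n$ and satisfies
\[ \|F_1\cdots F_{n-1}N_n(y)-F_1\cdots F_n(y)\|\le2^{-n-1}\delta,\qquad y\in\mathbb B^{n+1}. \]
Let $v\in L^2(\mu)$ and $n\in\N$. For $l\le n$, put $y_l=N_{l+1}\cdots N_{n+1}(v)\in\mathbb B^{l+1}$. Then
\[ N_1\cdots N_{n+1}(v)-F_1\cdots F_n(y_n)=\sum_{l=1}^n\big(F_1\cdots F_{l-1}N_l(y_l)-F_1\cdots F_l(y_l)\big) \]
has norm at most $\delta/2$. Hence $(N_n)$ is escaping, with constant $\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:defect}]
Call a sequence $(v_m)$ in $L^\infty(\mu)$ \emph{good} iff $D(v_m)\to0$, that is, iff each functional in \eqref{eq:tests} tends to zero along it. A good sequence satisfies $\|v_m\|\to\|\sigma\|$. By density of $\ms D$ and the bound $|e^{\ii tx}-e^{\ii t'x}|\le|t-t'||x|$, it also satisfies
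\begin{equation}\label{eq:stable}
\mu(\p_m e^{\ii t_mv_m})\to\mu(\p\,e^{-t^2\sigma^2/2})
\end{equation}
whenever $t_m\to t$ in $\R$ and $\p_m\to\p$ in complex $L^2(\mu)$.

(Ad 1): Let $\p$ be real and bounded, and let $t>0$. As $|x-\sin x|\le x^2$,
\[ |\mu(\p v_m)|\le t^{-1}|\mu(\p\sin(tv_m))|+t\,\|\p\|_\infty\|v_m\|^2 . \]
The first term tends to zero by \eqref{eq:stable}. Letting $t\to0$ afterwards gives $\mu(\p v_m)\to0$. Since $(v_m)$ is bounded in $L^2$, it is weakly null.

(Ad 2): Let $\gamma$ be a standard normal variable independent of $z_1$. By \eqref{eq:stable}, a good sequence converges in law to $\sigma\gamma$. The second moments converge as well, so $(v_m^2)$ is uniformly integrable. Since $\Pi_k$ is a contraction of $L^2$, we have $\|\Pi_k[v]_M-v\|\le\|[v]_M-v\|+\|(1-S)^kv\|$. Therefore
\[ \limsup_m\|\Pi_k[v_m]_M-v_m\|\le\|[\sigma\gamma]_M-\sigma\gamma\|+1/k \]
along every good sequence. Choose $M$ and $k$ making the right-hand side smaller than $\e$. If no $\zeta$ had the stated property, there would be a good sequence violating this bound.

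(Ad 3): We first show that a good sequence exists. This is an instance of the central limit theorem for sparse subsequences (compare \cite{Chatterji1974}). For $J\in\N$, consider
\[ w=J^{-1/2}(s_{m_1}+\dots+s_{m_J})=Sg,\qquad g=J^{-1/2}(f_{m_1}+\dots+f_{m_J}). \]
Let $\operatorname{Lim}$ denote the iterated upper limit as $m_J\to\infty$, then $m_{J-1}\to\infty$, and so on. The sequences $(s_m)$ and $(f_m)$ are weakly null, so mixed terms vanish and
\[ \operatorname{Lim}\big|\|w\|-\|\sigma\|\big|=0,\qquad\operatorname{Lim}\|g\|\le1 . \]
As $x(1-x)^k\le1/k$ on $[0,1]$, it follows that $\operatorname{Lim}\|(1-S)^kw\|\le1/k$.

Next, let $J\ge t^2$ and $\tau=t/\sqrt J$. For every bounded complex function $\Psi$, Taylor's formula and the weak convergences $s_m\to0$, $s_m^2\to\sigma^2$ give
\[ \limsup_m\big|\mu(\Psi e^{\ii\tau s_m})-\mu\big(\Psi\,(1-\tau^2\sigma^2/2)\big)\big|\le|\tau|^3\|\Psi\|_\infty . \]
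Apply this successively to the $J$ factors of $e^{\ii tw}$, noting that $|1-\tau^2\sigma^2/2|\le1$. For $\p\in\ms D$, we obtain
\[ \operatorname{Lim}\Big|\mu(\p e^{\ii tw})-\mu\Big(\p\,\Big(1-\frac{t^2\sigma^2}{2J}\Big)^J\Big)\Big|\le\frac{|t|^3\|\p\|_\infty}{\sqrt J}. \]
Thus $\operatorname{Lim}d_l(w)\to0$ as $J\to\infty$, for every $l$. By dominated convergence, $\operatorname{Lim}D(w)\to0$, so a good sequence exists.

Now let $(w_n)$ be a good sequence with $D(w_n)\le\zeta$, and suppose that no $w_n$ has the stated property. Then for each $n$ there are a good sequence $(v_{nm})_m$ and angles $\theta_{nm}$ such that
\[ y_{nm}=v_{nm}\cos\theta_{nm}+w_n\sin\theta_{nm} \]
has defect greater than $\zeta$. Passing to subsequences, let $\theta_{nm}\to\theta_n$ as $m\to\infty$, and $\theta_n\to\theta$. Two applications of \eqref{eq:stable} give
\[ \lim_n\lim_m\mu(\p e^{\ii ty_{nm}})=\lim_n\mu\big(\p\,e^{-t^2\sigma^2\cos^2(\theta_n)/2}\,e^{\ii tw_n\sin\theta_n}\big)=\mu(\p\,e^{-t^2\sigma^2/2}). \]
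For any bounded operator $T$ on $L^2(\mu)$, Part 1 yields $\langle Tv_{nm},Tw_n\rangle\to0$ as $m\to\infty$. Hence
\[ \|Ty_{nm}\|^2-\|Tv_{nm}\|^2\cos^2\theta_n-\|Tw_n\|^2\sin^2\theta_n\to0 . \]
Taking $T=1$ and $T=(1-S)^k$, we see that $\limsup_n\limsup_m d_l(y_{nm})=0$ for every $l$. The same then holds for $D$, a contradiction.

(Ad 4): By Lemma~\ref{lem:closure}, the map $v\mapsto S^m\Phi(h,v,Sv,\dots,S^kv)$ is attainable for agent $1$ whenever $m\in\N$, $h$ is bounded and $\Phi$ is continuous. By uniform ergodicity, it converges uniformly on balls to the constant $\mu(\Phi(h,v,Sv,\dots,S^kv))$ as $m\to\infty$. So this constant is an attainable function of $v$. As $S$ fixes constants, Lemma~\ref{lem:closure} shows that continuous functions of finitely many such constants are attainable. This covers the partial sums of the series defining $D$, which converges uniformly.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:case1}]
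Let $\eta_1=1$. Given $\eta_n$, make the following choices, using uniform continuity of $D$ and Parts 2 and 3 of Lemma~\ref{lem:defect}.
\begin{itemize}
\item[--] Choose $0<\e_n\le2^{-n-1}\|\sigma\|$ such that $\|y-y'\|\le\e_n$ implies $|D(y)-D(y')|\le\eta_n/2$.
\item[--] Choose $M_n$, $k_n$ and $0<\zeta_n\le\eta_n/2$ such that $D(y)\le\zeta_n$ implies $\|\Pi_{k_n}[y]_{M_n}-y\|\le\e_n$.
\item[--] Choose $w_n$ with $D(w_n)\le\zeta_n$, and $0<\eta_{n+1}\le\eta_n/2$, such that $D(v)\le2\eta_{n+1}$ implies $D(v\cos\theta+w_n\sin\theta)\le\zeta_n$ for all $\theta\in[0,\pi/2]$.
\end{itemize}
Define $F_n$ by \eqref{eq:F1}, and write $y=v\cos\theta_n(v)+w_n\sin\theta_n(v)$. There is a polynomial $p_n$ with $\Pi_{k_n}=Sp_n(S)$. Hence $F_n=E_1G_n$ with $G_n(v)=E_2\,p_n(S)[y]_{M_n}$. The values of $G_n$ are uniformly bounded. Moreover, $[y]_{M_n}$ is a continuous function of $(w_n,v,D(v))$. So $G_n$ is attainable for agent $2$, by Lemma~\ref{lem:defect}, Part 4, and repeated application of Lemma~\ref{lem:closure}.

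For every $v$, either $D(v)\le2\eta_{n+1}$ or $y=w_n$. In both cases $D(y)\le\zeta_n$. Consequently,
\[ \|F_n(v)-y\|\le\e_n,\qquad D(F_n(v))\le\eta_n . \]
If $D(v)\le\eta_{n+1}$, then $y=v$.

Now let $v$ be arbitrary, $v_n=F_n(v)$, and $v_l=F_l(v_{l+1})$ for $l<n$. Then $D(v_l)\le\eta_l$ for all $l\le n$, so $\|v_l-v_{l+1}\|\le\e_l$ for $l<n$. Thus $\|v_1-v_n\|\le\|\sigma\|/2$. Let $\p\in\ms D$. By Lemma~\ref{lem:defect}, Part 1, and since $\eta_n\to0$, for large $n$ every function of defect at most $\eta_n$ has distance at least $3\|\sigma\|/4$ from $\p$. For such $n$, we get $\|v_1-\p\|\ge\|\sigma\|/4$, whatever $v$ is. Hence $(F_n)$ is escaping, and Lemma~\ref{lem:relay} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:case2}]
(Ad almost shared variables): For real or complex $g\in L^2(\mu)$, define a seminorm by
\[ |g|_S^2=\langle g,(1-S)g\rangle=\tfrac12\,\E|g(z_1)-g(z_1')|^2, \]
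where $z_1'$ is a conditionally independent copy of $z_1$ given $z_2$. The last expression shows that $|\psi(g)|_S\le\operatorname{Lip}(\psi)|g|_S$ for Lipschitz $\psi$. On $[0,1]$ we have $(1-x^k)^2\le k(1-x)$ and $x^{2k}(1-x)\le1/k$. By the spectral theorem,
\begin{equation}\label{eq:spec}
\|g-S^kg\|\le\sqrt k\,|g|_S,\qquad|S^kg|_S\le\|g\|/\sqrt k .
\end{equation}
For $\p\in L^2(\mu)$ and $|g|\le1$, self-adjointness gives
\[ |\mu(\p g)-\mu(\p)\mu(g)|\le\|S^k\p-\mu(\p)\|+\sqrt k\,\|\p\|\,|g|_S . \]
By ergodicity, therefore, for each fixed $\p$,
\begin{equation}\label{eq:indep}
\mu(\p g)-\mu(\p)\mu(g)\to0\qquad\text{as }|g|_S\to0,\text{ uniformly over }|g|\le1 .
\end{equation}

Since $\P$ is not uniformly ergodic, there are functions $|f_k|\le1$ such that, along a subsequence, the variances of $g_k=S^kf_k$ are bounded away from zero. By \eqref{eq:spec}, $|g_k|_S\to0$. Along a further subsequence, the laws of $g_k$ converge to a non-degenerate law $\lambda$ on $[-1,1]$. Let $\chi(t)=\int\ch(tx)\,\lambda(dx)$. The set $\{|\chi|=1\}$ is a proper closed subgroup of $\R$, hence countable. Fix $t$ with $|\chi(pt)|<1$ for all integers $p\ne0$.

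Consider $\xi=t(g_{k_1}+\dots+g_{k_J})$, and let $k_J,\dots,k_1$ tend to infinity along the subsequence, in this order. Then $|\xi|_S\to0$, and $\mu(\ch(p\xi))\to\chi(pt)^J$ by \eqref{eq:indep}. Letting $J$ grow, we obtain bounded real functions $\xi^{(m)}$ with $|\xi^{(m)}|_S\to0$ and $\mu(\ch(p\xi^{(m)}))\to0$ for all $p\ne0$. Apply \eqref{eq:indep} first to $g=\ch(pv)$ and then to $g=\ch(p\xi^{(m)})$. This gives
\begin{equation}\label{eq:equi}
\lim_{m\to\infty}\ \limsup_{|v|_S\to0}\ \big|\mu\big(\p\,\ch(p(\xi^{(m)}+v))\big)\big|=0,\qquad\p\in L^2(\mu),\ p\ne0,
\end{equation}
where $v$ ranges over real functions.

(Ad the parameters): Let $\e_n=2^{-n}/44$. Let $h_n\colon\R\to[0,1]$ be Lipschitz and $1$-periodic, with $h_n(x)=x$ on $[0,1-\e_n]$. Enumerate $\ms D$ as $\p_1,\p_2,\dots$, and let $k_1=1$. Given $k_n$ and $\xi_1,\dots,\xi_{n-1}$, choose $\xi_n=\xi^{(m)}$ with $m$ large, and then $k_{n+1}$ large, such that every real $v$ with $|v|_S\le k_{n+1}^{-1/2}$ satisfies
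\begin{itemize}
\item[(a)] $\sqrt{k_n}\operatorname{Lip}(h_n)\,|\xi_n+v|_S\le\e_n$;
\item[(b)] the fractional part of $\xi_n+v$ exceeds $1-\e_n$ with probability at most $2\e_n$;
\item[(c)] $|\mu(\ch(\xi_1+\dots+\xi_n+v-\p_n))|\le1/4$.
\end{itemize}
Condition (a) can be met because $|\xi^{(m)}|_S\to0$, and (c) by \eqref{eq:equi}. Condition (b) holds once finitely many non-trivial Fourier coefficients of the law of $\xi_n+v$ modulo one are small enough. So it also follows from \eqref{eq:equi}, with $\p=1$.

Define $F_n$ by \eqref{eq:F2}. Then $F_n=E_1G_n$ with $G_n(v)=E_2S^{k_n-1}h_n(\xi_n+v)$. The values of $G_n$ are bounded by $1$, and $G_n$ is attainable for agent $2$ by Lemma~\ref{lem:closure}.

(Ad escape): Let $v$ be arbitrary, $v_{n+1}=F_{n+1}(v)$, and $v_l=F_l(v_{l+1})$ for $l\le n$. By \eqref{eq:spec}, $|v_{l+1}|_S\le k_{l+1}^{-1/2}$, so (a)--(c) apply to $v_{l+1}$ at stage $l$. By (a) and \eqref{eq:spec}, $\|v_l-h_l(\xi_l+v_{l+1})\|\le\e_l$. Together with (b), this gives
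\[ \mu\big(|\ch(v_l)-\ch(\xi_l+v_{l+1})|\big)\le2\pi\e_l+4\e_l\le11\e_l . \]
Multiplying by $\ch(\xi_1+\dots+\xi_{l-1})$ inside the modulus and summing over $l\le n$, we obtain
\[ \mu\big(|\ch(v_1)-\ch(\xi_1+\dots+\xi_n+v_{n+1})|\big)\le1/4 . \]
By (c), $|\mu(\ch(v_1-\p_n))|\le1/2$. The left-hand side is at least $1-2\pi\|v_1-\p_n\|$, so $\|v_1-\p_n\|\ge1/(4\pi)$. Hence $(F_n)$ is escaping, and Lemma~\ref{lem:relay} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:games}]
We first associate games to a fixed relay, such that any equilibrium produces a solution. Afterwards, the relay is allowed to depend on the shared signal.

(Ad the equations): Introduce one unknown for each occurrence of a proper subcircuit in each $N_n$, including $N_n$ itself. Replace the symbol $v$ inside $N_n$ by the unknown for $N_{n+1}$. This gives disjoint, countably infinite index sets $I_1,I_2$ and equations
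\begin{equation}\label{eq:system}
f_\alpha=E_i\,\Gamma_\alpha\big(z_j,(f_\beta)_{\beta\in I_j}\big),\qquad\alpha\in I_i,\ i=1,2,
\end{equation}
where each $\Gamma_\alpha$ is a gate involving finitely many $f_\beta$. Any solution of \eqref{eq:system} yields a solution of the relay. We number each $I_i$ by $\N$ in order of appearance.

(Ad the game in Part 1): Let $R_\alpha=1+\sup|\Gamma_\alpha|$. Agent $i$ chooses $a\in[-1,1]^{I_i}$. If the opponent chooses $b$, she receives
\[ u_i=-\sum_{\alpha\in I_i}2^{-\alpha}\Big(a_\alpha-R_\alpha^{-1}\Gamma_\alpha\big(z_j,(R_\beta b_\beta)_{\beta\in I_j}\big)\Big)^2 . \]
This is bounded by $4$ in modulus and continuous in the actions. Given the opponent's strategy, let $m_\alpha(z_i)\in[-1,1]$ be the conditional expectation of the term subtracted from $a_\alpha$. Up to a summand independent of $a$, agent $i$'s conditional expected payoff is $-\sum_\alpha2^{-\alpha}(a_\alpha-m_\alpha(z_i))^2$. So in equilibrium both agents almost surely choose $a_\alpha=m_\alpha(z_i)$ for all $\alpha$, and the functions $f_\alpha=R_\alpha m_\alpha$ solve \eqref{eq:system}.

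There is a continuous surjection from $[0,1]$ onto $[-1,1]^\N$, and it has a Borel right inverse. Composing the payoffs with this surjection gives a game with actions in $[0,1]$, whose equilibria are mapped to equilibria of the preceding game.

(Ad the game in Part 2): We first reduce to gates with a single input. For each finitely supported rational vector $\ell$ on $I_i$, introduce an unknown $g_\ell$ standing for $\sum_\alpha\ell_\alpha f_\alpha$. As its equation, take the corresponding linear combination of \eqref{eq:system}, with each linear form occurring in a gate replaced by its own unknown. The right-hand sides are linear in $\ell$. Hence any solution of the new system is linear in $\ell$, and yields a solution of \eqref{eq:system}. After renaming the indices, the new system reads
\begin{equation}\label{eq:single}
g_\alpha=E_i\sum_{\beta\in J_\alpha}\gamma_{\alpha\beta}(z_j,g_\beta),\qquad\alpha\in I_i,\ i=1,2,
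\end{equation}
with finite sets $J_\alpha\subseteq I_j$ and gates $\gamma_{\alpha\beta}$ on $Z_j\times\R$. Let $\gamma'_{\alpha\beta}$ be the right derivative in the second variable, and $L_\alpha=1+\sum_\beta\sup|\gamma_{\alpha\beta}|$.

For each $i$, partition $[0,1)$ into half-open intervals $\Delta_\alpha$, $\alpha\in I_i$, of positive length $|\Delta_\alpha|$. Let $\tau_\alpha\colon\Delta_\alpha\to[-L_\alpha,L_\alpha)$ be the increasing affine bijection. For $r_i\in\Delta_\alpha$, $r_j\in[0,1)$ and $a_j\in\{0,1\}$, put
\[ W_\alpha=-\tau_\alpha(r_i)+\sum_{\beta\in J_\alpha}\Big(\gamma_{\alpha\beta}(z_j,-L_\beta)+a_j\,1_{\Delta_\beta}(r_j)\,\frac{2L_\beta}{|\Delta_\beta|}\,\gamma'_{\alpha\beta}\big(z_j,\tau_\beta(r_j)\big)\Big). \]
Let $C_\alpha=1+\sup|W_\alpha|$, which is finite, and let $q$ be the density of $Q$. Define
\[ u_i=\frac{a_i\,W_\alpha}{C_\alpha\,q(r_1,r_2)}\quad\text{if }r_i\in\Delta_\alpha,\ r_j\in[0,1), \]
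and $u_i=0$ if $(r_1,r_2)\notin[0,1)^2$. The payoffs are bounded by $1/\inf_{[0,1]^2}q$.

Consider an equilibrium, and let $\pi_j(z_j,r_j)$ be the probability that $j$ chooses action $1$. For $\alpha\in I_i$, define
\begin{equation}\label{eq:galpha}
g_\alpha=E_i\sum_{\beta\in J_\alpha}\Big(\gamma_{\alpha\beta}(z_j,-L_\beta)+\int_{-L_\beta}^{L_\beta}\gamma'_{\alpha\beta}(z_j,t)\,\pi_j\big(z_j,\tau_\beta^{-1}(t)\big)\,dt\Big).
\end{equation}
The density $q_i$ of $r_i$ is positive and almost everywhere finite on $[0,1)$, and the conditional density of $r_j$ is $q/q_i$. Given $(z_i,r_i)$ with $r_i\in\Delta_\alpha$, action $0$ therefore yields $0$, while action $1$ yields
\[ \frac{g_\alpha(z_i)-\tau_\alpha(r_i)}{C_\alpha\,q_i(r_i)} . \]
Ties have probability zero. So $\pi_i(z_i,r_i)=1\{\tau_\alpha(r_i)<g_\alpha(z_i)\}$ almost everywhere on $Z_i\times\Delta_\alpha$, for both agents and all $\alpha$. Inserting this into \eqref{eq:galpha} gives
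\[ g_\alpha=E_i\sum_{\beta\in J_\alpha}\gamma_{\alpha\beta}\big(z_j,[g_\beta]_{L_\beta}\big). \]
In particular $|g_\alpha|\le L_\alpha$ for all $\alpha$. The truncations thus have no effect, and $(g_\alpha)$ solves \eqref{eq:single}.

(Ad the shared signal): Let $c$ be a maximal shared signal. By hypothesis, there is a Borel set $C^\ast$ of positive probability on which $\P_c$ has the properties listed in Lemma~\ref{lem:basic}, Part 2, and is not compact. By Propositions~\ref{prop:case1} and~\ref{prop:case2}, each such $\P_c$ admits an escaping relay.

Relays form a standard Borel space, as there are countably many circuits. For a relay, the quantifiers in Definition~\ref{def:escape} may be restricted to rational $\delta$ and to $v\in\ms D$. For such $v$, the function $N_1\cdots N_n(v)$ is computed with the kernels $\kappa_i$ and does not depend on $c$. Hence the pairs consisting of $c\in C^\ast$ and a relay that is escaping under $\P_c$ form a Borel set. After removing a null set from $C^\ast$, we can select an escaping relay as a Borel function of $c\in C^\ast$.

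In either construction, let agent $i$'s payoff be the one associated with the relay selected at $c_i(z_i)$ if $c_i(z_i)\in C^\ast$, and zero otherwise. The data of each equation depend on only finitely many terms of the relay, so the payoffs are Borel. The bounds on the payoffs do not depend on the relay. Both agents know $c$, so the best response computations above apply unchanged on $\{c\in C^\ast\}$. An equilibrium would thus yield Borel functions satisfying the equations of the selected relay almost surely on this event. For almost every $c\in C^\ast$, they would solve an escaping relay under $\P_c$, which is impossible.
\end{proof}

\subsection{Section~\ref{sec:gauss}}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Let $P_l$ be the orthogonal projection onto $H_l$, $l=0,1,2$. Conditional expectation given $H_l$ acts on the $n$-th Wiener chaos as the $n$-th symmetric tensor power of $P_l$ (see \cite[Chapter~4]{Janson1997}). By von Neumann's theorem on alternating projections, $(P_1P_2)^k\to P_0$ strongly. Hence $S^k$ converges strongly to conditional expectation given $H_0$, and the values of an orthonormal basis of $H_0$ form a maximal shared signal.

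This signal is independent of the pair $(H_1\ominus H_0,H_2\ominus H_0)$. By Theorem~\ref{thm:main}, it therefore suffices to show, in the case $H_0=\{0\}$, that the prior is compact iff $K$ is.

If $K$ is compact, it attains its norm, and $\|K\|<1$ because $H_0=\{0\}$. The operator $E_2$ is the direct sum of the symmetric tensor powers of $K$. These are compact and their norms tend to zero, so $E_2$ is compact.

If $K$ is not compact, there is an orthonormal sequence $(h_m)$ in $H_1$ with $\inf_m\|Kh_m\|>0$. The variables $\operatorname{sgn}(h_m)$ are bounded and orthonormal, hence weakly null. Moreover,
\[ \langle E_2\operatorname{sgn}(h_m),Kh_m\rangle=\E[\operatorname{sgn}(h_m)\,Kh_m]=\sqrt{2/\pi}\,\|Kh_m\|^2 . \]
So $\|E_2\operatorname{sgn}(h_m)\|\ge\sqrt{2/\pi}\,\|Kh_m\|$, and the prior is not compact by Lemma~\ref{lem:basic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BM}]
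(Ad 1): Identify $H_i$ with $L^2[0,1]$ by $h\mapsto\int h\,dB^i$. The projection from $H_1$ to $H_2$ becomes multiplication by $\rho$. The space $H_0$ corresponds to the functions vanishing outside $\{|\rho|=1\}$, and $K$ is multiplication by $\rho$ on $L^2(\{|\rho|<1\})$. As Lebesgue measure is atomless, $K$ is compact iff $\rho=0$ almost everywhere on that set. Now apply Corollary~\ref{cor:gauss}.

(Ad 2): Let $r_i=B^i_1$, and let $z_i$ be the bridge $(B^i_t-tB^i_1)_{t\in[0,1]}$. Observing $B^i$ is the same as observing $(z_i,r_i)$. The pairs $(z_1,z_2)$ and $(r_1,r_2)$ are jointly Gaussian and uncorrelated, hence independent. So the prior is $\P\otimes Q$, where $\P$ is the law of the two bridges and $Q$ is a non-degenerate bivariate normal law. The density of $Q$ is bounded away from zero on $[0,1]^2$.

For $\P$ we have $H_0=\{0\}$, and $K$ is multiplication by $\rho\ne0$ on the infinite-dimensional space $\{h\in L^2[0,1]\mid\int h=0\}$. By the proof of Corollary~\ref{cor:gauss}, $\P$ is not conditionally compact. Part 2 of Proposition~\ref{prop:games} provides the game.
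\end{proof}

\end{document}
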